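\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{{\hat\varepsilon}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\myparab}[1]{\medskip\noindent\textbf{#1.} }

\title{Chernoff-Hoeffding Bounds for Markov Chains:\\ Optimal Exponents from the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much concentration the total variation mixing time of a Markov chain guarantees. Let $X=\sum_{i=1}^t f_i(V_i)$, where $(V_i)$ is a walk on a possibly irreversible chain and the weights $f_i\in[0,1]$ have stationary means adding up to $m$. Let $T$ be the $\eps$-mixing time, with $\eps\le 1/8$. Chung, Lam, Liu and Mitzenmacher bounded the probability of a relative deviation $\delta$ with the exponent $\min\{\delta,\delta^2\}\,m/(72T)$. We prove bounds with exponent at least $I_\eps(1\pm\delta)\,m/((1+\eta)T)$, where $I_\eps$ is the rate function of a compound Poisson law with geometric jumps and $\eta=\eps^{\Theta(1/\eps)}$. The function $I_\eps$ cannot be increased for any $T$, $\eps$ or $\delta$, and a correction of size $\eps^{\Theta(1/\eps)}$ is necessary. The best spectral inequalities give only $I_{\sqrt{2\eps}}$. Our bounds allow unequal means and hold uniformly over the initial distribution.

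When mixing is measured between pairs of starting states, the correction disappears. In that setting we show that, for stationary walks with equal means and length a multiple of $T$, the same compound Poisson law is the exact worst case for every convex function of $X$. For pairwise thresholds up to $1/e$, this determines the worst-case tail probabilities at multiples of $T$ within a factor $e$. The upper bounds on exponents carry over to continuous time.
\end{abstract}

\section{Introduction}

This paper is about the best large deviation bounds that follow from the mixing time of a finite Markov chain. Take an ergodic chain $M$ on $[n]$ with stationary distribution $\pi$, and a walk $(V_1,\dots,V_t)$ on it with $V_1$ drawn from $\varphi$. Given weight functions $f_i:[n]\to[0,1]$, put
\[
X=\sum_{i=1}^t f_i(V_i),\qquad \mu_i=\E_{v\leftarrow\pi}[f_i(v)],\qquad m=\sum_{i=1}^t\mu_i .
\]
Chung, Lam, Liu and Mitzenmacher \cite[Theorem 3.1]{CLLM} proved that if all the $\mu_i$ equal $\mu$, and $T$ is the $\eps$-mixing time for some $\eps\le1/8$, then
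\begin{equation}\label{eq:CLLM}
\Pr[|X-m|\ge\delta m]\le c\,\|\varphi\|_\pi\exp\bigl(-\min\{\delta,\delta^2\}\,m/(72T)\bigr).
\end{equation}
Here $c$ is a constant and $\|\varphi\|_\pi^2=\sum_v\varphi(v)^2/\pi(v)$. They showed that the dependence on $T$ has the right order for constant $\eps$, and they left open whether the bound is optimal when $\eps=o(1)$.

Their proof shows that the spectral expansion $\lambda$ of $M^T$, that is, its norm on mean-zero functions in $L_2(\pi)$, is at most $\sqrt{2\eps}$. It then applies a spectral Chernoff bound to $M^T$. Spectral bounds are by now well understood. Le\'on and Perron \cite{LP} found the optimal exponent for reversible chains. Sharp Hoeffding and Bernstein inequalities for general chains appear in \cite{FJS,JSF,Kachaiev}. Rao and Regev \cite{RR} proved a sharp multiplicative bound for expander walks, whose exponent is the function $I_\lambda$ of Section~\ref{sec:prelim}. Paulin's Bernstein inequality for irreversible chains \cite{Paulin} also reaches the mixing time through a spectral quantity. So does the recent bound of Saks, Srinivasan and Valieva \cite{SSV}, which replaces the $72$ in \eqref{eq:CLLM} by $6(1-\mu)$ for small $\delta$. Another line of work uses couplings or martingales \cite{Samson,GO,KW,Paulin}. It avoids the factor $\|\varphi\|_\pi$, but does not identify the optimal multiplicative exponent.

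We go beyond these results in two ways. First, we find the optimal exponent in \eqref{eq:CLLM} up to a relative error $\eps^{\Theta(1/\eps)}$, for all $T$ and $\delta$ at once. It is $I_\eps(1\pm\delta)\,m/T$, whereas a sharp spectral inequality applied to $M^T$ yields $I_{\sqrt{2\eps}}(1\pm\delta)\,m/T$. The table lists the coefficient of $m/T$ in upper tail bounds that hold uniformly in $\mu$. It is for $\eps=1/8$, where our error term is largest.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\delta\to0$ & $\delta\to\infty$\\ \hline
Chung et al.\ \cite{CLLM} & $\delta^2/72$ & $\delta/72$\\
Sharp spectral bound with $\lambda=1/2$ (cf.\ \cite{LP,RR,SSV}) & $\delta^2/6$ & $\delta\log2$\\
Theorem~\ref{thm:main} & $3\delta^2/8$ & $\delta\log7$\\
Limit for any bound (Theorem~\ref{thm:opt}) & $7\delta^2/18$ & $\delta\log8$\\ \hline
\end{tabular}
\end{center}
At $\eps=1/16$ the relative error is at most $1/896$, and at $\eps=1/32$ it is below $2\cdot10^{-9}$.

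Second, we obtain exact answers for the other standard definition of mixing time, which compares the walks from two starting states. We find the optimal exponent. Under a balance condition on the means we also find the extremal distribution of $X$ in convex order. This gives bounds in which the probability itself is optimal within a factor $e$.

The proofs use no spectral information. They work with the expected future weight of the walk, as a function of its current state.

\section{Preliminaries}\label{sec:prelim}

Measures are row vectors, functions are column vectors, and $\nu(g)=\sum_v\nu(v)g(v)$. We write $\|\gamma\|=\frac12\sum_v|\gamma(v)|$ and $\osc g=\max g-\min g$. Let
\[
d(k)=\max_v\|M^k(v,\cdot)-\pi\|,\qquad \bar d(k)=\max_{v,w}\|M^k(v,\cdot)-M^k(w,\cdot)\| .
\]
The $\eps$-mixing time is $T(\eps)=\min\{k\ge1:d(k)\le\eps\}$. We have $d\le\bar d\le2d$. For every $\gamma$ of total mass zero we have the standard inequalities
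\begin{equation}\label{eq:tv}
|\gamma(g)|\le\|\gamma\|\osc g,\qquad \|\gamma M^k\|\le\bar d(k)\|\gamma\|,\qquad \osc(M^kg)\le\bar d(k)\osc g .
\end{equation}
We write $Y\cx Z$ if $\E F(Y)\le\E F(Z)$ for all convex $F:\R\to\R$.

\begin{definition}[P\'olya--Aeppli law]
Let $\theta\in[0,1)$ and $s\ge0$. Let $G,G_1,G_2,\dots$ be independent with $\Pr[G=k]=(1-\theta)\theta^{k-1}$ for $k\ge1$. Let $\Pi$ be an independent Poisson variable with mean $(1-\theta)s$. Define $Z_{\theta,s}=G_1+\dots+G_\Pi$.
\end{definition}

Throughout, $\tau=\theta/(1-\theta)$ and $a=e^r-1$. The variable $Z_{\theta,s}$ has mean $s$, and the parameter $s$ adds under independent sums. For $\theta e^r<1$, or equivalently $a\tau<1$, we have $\E e^{rZ_{\theta,s}}=e^{s\psi_\theta(r)}$ with
\[
\psi_\theta(r)=\frac{(1-\theta)(e^r-1)}{1-\theta e^r}=\frac{a}{1-a\tau}.
\]
The rate function is $I_\theta(x)=\sup\{rx-\psi_\theta(r):\theta e^r<1\}$. In particular $I_0(x)=x\log x-x+1$ is the exponent in the Chernoff bound for independent variables.

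\begin{lemma}\label{lem:rate}
For $x\ge0$,
\begin{equation}\label{eq:I}
I_\theta(x)=\int_1^x\frac{(x-y)\,dy}{y\sqrt{1+4\tau(1+\tau)y}} .
\end{equation}
Moreover:
\begin{enumerate}
\item $I_\theta(1+\delta)\ge\frac{1-\theta}{1+\theta}\cdot\frac{\delta^2}{2+\delta}$ for $\delta\ge0$, and $I_\theta(1-\delta)\ge\frac{1-\theta}{1+\theta}\cdot\frac{\delta^2}{2}$ for $0\le\delta\le1$. Both are asymptotic equalities as $\delta\to0$.
\item If $\frac{\theta'}{1-\theta'}=(1+\eta)\frac{\theta}{1-\theta}$ with $\eta\ge0$, then $I_\theta/(1+\eta)\le I_{\theta'}\le I_\theta$.
\item $I_\theta(x)=\Theta(x\min\{\log x,\log(1/\theta)\})$, uniformly for $x\ge2$ and $\theta\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative $\psi_\theta'(r)=(1-\theta)^2e^r/(1-\theta e^r)^2$ increases from $0$ to $\infty$, and
\[
\frac{\psi_\theta''}{\psi_\theta'}=\frac{1+\theta e^r}{1-\theta e^r}=\sqrt{1+4\tau(1+\tau)\psi_\theta'} .
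\]
Since $I_\theta''(\psi_\theta'(r))=1/\psi_\theta''(r)$ and $I_\theta(1)=I_\theta'(1)=0$, we get \eqref{eq:I} for $x>0$. At $x=0$ both sides equal $1-\theta$.

The square root in \eqref{eq:I} equals $1+2\tau=\frac{1+\theta}{1-\theta}$ at $y=1$, and is always at most $(1+2\tau)\max\{1,\sqrt y\}$. Item 1 follows, using $\int_1^x(x-y)y^{-3/2}dy=2(\sqrt x-1)^2\ge(x-1)^2/(x+1)$ for the first bound. Multiplying $\tau$ by $1+\eta$ multiplies the square root by a factor in $[1,1+\eta]$, which gives item 2.

For item 3, $I_\theta'(x)=\int_0^{\log x}(1+4\tau(1+\tau)e^w)^{-1/2}dw$. The integrand decreases, is $\Theta(1)$ up to $w=\log(1/\theta)$, and decays exponentially afterwards. So $I'_\theta(x)=\Theta(\min\{\log x,\log(1/\theta)\})$ and $I_\theta'(\sqrt x)\ge I_\theta'(x)/2$. Finally $(x-\sqrt x)I_\theta'(\sqrt x)\le I_\theta(x)\le xI_\theta'(x)$ by convexity.
\end{proof}

\section{Optimal Bounds for Discrete Time Markov Chains}

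For $0<\eps\le1/8$ define
\begin{equation}\label{eq:eta}
\eta=\frac{\eps}{1-2\eps}\,(2\eps)^{\lfloor1/(4\eps)\rfloor-2},\qquad \heps=\frac{(1+\eta)\eps}{1+\eta\eps}.
\end{equation}
Then $\frac{\heps}{1-\heps}=(1+\eta)\frac{\eps}{1-\eps}\le\frac16$. Hence $\heps\le1/7$, and $I_\heps\ge I_\eps/(1+\eta)$ by Lemma~\ref{lem:rate}. The following is our main result.

\begin{theorem}\label{thm:main}
Let $M$ be an ergodic chain on $[n]$, let $0<\eps\le1/8$, and let $T=T(\eps)$. Let $(V_1,\dots,V_t)$ be a walk on $M$ with any initial distribution $\varphi$. For any $f_1,\dots,f_t:[n]\to[0,1]$, put $X=\sum_if_i(V_i)$ and $m=\sum_i\pi(f_i)$. Then
\begin{align*}
\text{1. }\ \Pr[X\ge(1+\delta)m]&\le\tfrac76(1+\delta)\exp\bigl(-I_\heps(1+\delta)\,m/T\bigr)&&\text{for }\delta\ge0,\\
\text{2. }\ \Pr[X\le(1-\delta)m]&\le5\exp\bigl(-I_\heps(1-\delta)\,m/T\bigr)&&\text{for }0\le\delta\le1.
\end{align*}
If $\varphi=\pi$, both prefactors can be replaced by $1$. For every $\varphi$, the two probabilities are also at most $\frac73\exp(-\min\{\delta,\delta^2\}m/(4T))$ and $5\exp(-3\delta^2m/(8T))$, respectively.
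\end{theorem}

The second theorem concerns the pairwise distance $\bar d$. It applies under the hypothesis of Theorem~\ref{thm:main} with $\theta=2\eps$. For $c\in[T]$, let $X^{(c)}$ be the sum of $f_i(V_i)$ over $i\equiv c\pmod T$. We call $X$ \emph{balanced} if $\E X^{(c)}$ does not depend on $c$. For example, $X$ is balanced if $\varphi=\pi$, the means are equal, and $T$ divides $t$.

\begin{theorem}\label{thm:pair}
Suppose $\bar d(T)\le\theta<1$. Let $\varphi$ and $f_1,\dots,f_t:[n]\to[0,1]$ be arbitrary, with $s=\E X/T>0$.
\begin{enumerate}
\item $\Pr[X\ge x\,\E X]\le e^{-sI_\theta(x)}$ for $x\ge1$, and $\Pr[X\le x\,\E X]\le e^{-sI_\theta(x)}$ for $0\le x\le1$.
\item With $s^*=\max_c\E X^{(c)}$, we have $X/T-s\cx Z_{\theta,s^*}-s^*$. In particular $X/T\cx Z_{\theta,s}$ if $X$ is balanced.
\item Suppose $X$ is balanced, and that $\theta\le1/e$ or $(1-\theta)^2s\ge1$. Then for every integer $k\ge0$,
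\[
\Pr[X\ge kT]\le e\Pr[Z_{\theta,s}\ge k],\qquad \Pr[X\le kT]\le e\Pr[Z_{\theta,s}\le k].
\]
\item Let $\mu=\E X/t$. For all $r\in\R$ we have $\E e^{rX/T}\le\rho(r)^{t/T}$, where $\rho(r)$ is the larger root of $(\rho-1)(\rho-\theta e^r)=(1-\theta)\mu(e^r-1)\rho$.
\end{enumerate}
\end{theorem}

We discuss these statements before proving them.

\myparab{Optimality of the bounds} The next theorem is proved in Appendix~\ref{app:opt}. Its examples are stationary walks with a single $\{0,1\}$-valued weight function, so they lie within the setting of \cite{CLLM}.

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item Fix $T\ge1$, $\theta\in[0,1)$ and $s>0$. There is a sequence of ergodic chains on $T+1$ states with $d(T)\le\bar d(T)\le\theta<d(T-1)$, and of balanced sums $X$ with $m=sT$, such that $X/T$ converges to $Z_{\theta,s}$ in total variation.
\item Fix $0<\eps\le1/8$. There are a chain with $T(\eps)=1$ and a weight function with the following property. If $\Pr[X\ge(1+\delta)m]\le C\exp(-I_\eps(1+\delta)m/(1+\eta'))$ for all $t$ and all $\delta\in[0,1]$, where $C$ and $\eta'\ge0$ are constants, then $\eta'\ge\frac12\eps^{\lceil1/\eps\rceil+1}$.
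\end{enumerate}
\end{theorem}

Suppose that one of the probabilities in Theorem~\ref{thm:main} is always at most $C\|\varphi\|_\pi e^{-Jm/T}$, where $C$ and $J$ may depend on $T$, $\eps$ and $\delta$. By item 1 with $\theta=\eps$, the corresponding tail of $Z_{\eps,s}$ is at most $Ce^{-Js}$ for all $s$. Cram\'er's theorem then gives $J\le I_\eps(1\pm\delta)$. So our exponent is optimal within the factor $1+\eta$ for every $T$, $\eps$ and $\delta$. Item 2 shows that the least correction valid for all $T$ and $\delta$ is $\eps^{\Theta(1/\eps)}$. We do not determine the constant in this $\Theta$.

In the same way, the exponent in Theorem~\ref{thm:pair}(1) is exactly optimal. For balanced sums, $Z_{\theta,s}$ is the least upper bound in convex order, by Fatou's lemma applied after subtracting an affine minorant of $F$. The supremum of each probability in Theorem~\ref{thm:pair}(3) lies between $1$ and $e$ times the corresponding tail of $Z_{\theta,s}$.

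\myparab{Dependence on the threshold $\eps$} Lemma~\ref{lem:rate} now answers the question of \cite{CLLM} about $\eps=o(1)$. For $\delta\le1$, the optimal exponent has order $\delta^2m/T(\eps)$ however small $\eps$ is. For $\delta\ge1$ it has order
\[
\delta\,\min\{\log(1+\delta),\log(1/\eps)\}\,m/T(\eps).
\]
Thus the exponent of \eqref{eq:CLLM} has the wrong order precisely when $\delta\to\infty$ and $\eps\to0$ together.

\myparab{Comparison with spectral bounds} A better estimate of $\lambda(M^T)$ would not give Theorem~\ref{thm:main}. Appendix~\ref{app:opt} contains chains with $d(1)\le\eps$ and $\lambda\ge\sqrt\eps-o(1)$, and $I_\lambda$ is the best exponent available from $\lambda$ alone \cite{RR}. As $\delta\to\infty$, the exponent $I_{\sqrt\eps}(1+\delta)$ is asymptotically half of $I_\eps(1+\delta)$.

The optimality statements above concern bounds that depend on $\mu$ and $t$ through $m$. Theorem~\ref{thm:pair}(4) is the refinement for large $\mu$. The root $\rho(r)$ is the Perron root of the tilted two-state chain of Le\'on and Perron, with $\theta$ in place of $\lambda$. Their estimate of its Legendre transform \cite[Proposition 1]{LP} gives, for $y\ge0$,
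\[
\Pr[X\ge\E X+yt]\le\exp\Bigl(-2\,\frac{1-\theta}{1+\theta}\,\frac{y^2t}{T}\Bigr).
\]
So the parameter $\sqrt{2\eps}$ of the spectral route improves to $2\eps$ for every $\mu$. For a particular chain whose spectral gap is much larger than $1/T$, a spectral bound can of course still be stronger.

\myparab{The balance condition} The relation $X/T\cx Z_{\theta,s}$ can fail without balance. Let $\omega_i$ be independent bits of mean $p$ and let $V_i=(\omega_{i-T+1},\dots,\omega_i)$, so that $\bar d(T)=0$. Take $t=T+1$ and the weights $\omega_1,\omega_1\omega_2,\dots,\omega_1\omega_2,\omega_2$. Then $\E(X/T-1)_+=p^2/T$, while $\E(Z_{0,s}-1)_+\sim2p^2/T^2$ as $p\to0$. The first is larger when $T\ge3$.

\medskip
The proofs rest on three claims about a walk $(V_1,\dots,V_t)$ with transition matrix $N$ and its total weight $X$. We prove the claims in the next two subsections.

\begin{claim}\label{cl:cx}
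If any two rows of $N$ are within total variation distance $\theta<1$, then $X\cx Z_{\theta,\E X}$.
\end{claim}

\begin{claim}\label{cl:tail}
Let $Y\cx Z=Z_{\theta,s}$ with $s>0$, and suppose that $\theta\le1/e$ or $(1-\theta)^2s\ge1$. Then $\Pr[Y\ge k]\le e\Pr[Z\ge k]$ and $\Pr[Y\le k]\le e\Pr[Z\le k]$ for all integers $k\ge0$.
\end{claim}

\begin{claim}\label{cl:mgf}
Suppose that $\pi N=\pi$ and that every row of $N$ is within total variation distance $\eps\le1/8$ of $\pi$. If $\heps e^r<1$, then $\E e^{rX}\le C(r)\exp(m\psi_\heps(r))$. Here $C(r)=1$ for a walk started from $\pi$. For any other start, $C(r)=e^r/(1-\eps e^r)$ if $r\ge0$, and $C(r)=5$ if $r<0$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in \cite{CLLM}, which follows Hoeffding \cite{Hoeffding} here, we regard each $X^{(c)}$ as the total weight of a walk on $N=M^T$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
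\log\E e^{rX/T}\le\frac1T\sum_{c=1}^T\log\E e^{rX^{(c)}} .
\end{equation}
Put $\theta=\heps$. By Claim~\ref{cl:mgf}, $\E e^{rX/T}\le C(r)\exp(\psi_\theta(r)m/T)$. Markov's inequality therefore bounds $\Pr[X\ge xm]$ when $r\ge0$, and $\Pr[X\le xm]$ when $r<0$, by
\begin{equation}\label{eq:markov}
C(r)\exp\bigl(-(rx-\psi_\theta(r))\,m/T\bigr).
\end{equation}
The case $\delta=0$ is trivial. Otherwise take $x=1\pm\delta$ and choose $r$ with $\psi_\theta'(r)=x$, letting $r\to-\infty$ if $x=0$. Then $rx-\psi_\theta(r)=I_\theta(x)$. If $x>1$, this choice gives
\[
C(r)\le\frac{e^r}{1-\theta e^r}=\frac{x(1-\theta e^r)}{(1-\theta)^2}\le\frac{x}{1-\theta}\le\frac76\,x .
\]
This proves items 1 and 2 and their stationary versions.

Since $\frac{1-\theta}{1+\theta}\ge\frac34$, the last assertion of the theorem follows from Lemma~\ref{lem:rate} when $\delta\le1$. For $\delta>1$, use in \eqref{eq:markov} the value $r=I_\theta'(2)$, which is the choice made for $x=2$. Then $C(r)\le7/3$, and $r\ge I_\theta(2)\ge1/4$ by convexity. Hence $r(1+\delta)-\psi_\theta(r)=I_\theta(2)+r(\delta-1)\ge\delta/4$.
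\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $s_c=\E X^{(c)}$. Claim~\ref{cl:cx} gives $X^{(c)}\cx Z_{\theta,s_c}$. With \eqref{eq:holder} this yields $\E e^{rX/T}\le e^{s\psi_\theta(r)}$, and item 1 follows. Adding an independent centered variable increases a variable in convex order, so $Z_{\theta,s_c}-s_c\cx Z_{\theta,s^*}-s^*$. For convex $F$ we get
\[
\E F(X/T-s)\le\frac1T\sum_c\E F(X^{(c)}-s_c)\le\E F(Z_{\theta,s^*}-s^*),
\]
which is item 2. Item 3 follows from item 2 and Claim~\ref{cl:tail}. Item 4 is proved in Section~\ref{sec:mgf}.
\end{proof}

\subsection{Mixing Time and Convex Order}

Claim~\ref{cl:cx} is a special case of the next lemma, which does not need the Markov property. Its hypothesis is modeled on that of the Garsia--Neveu lemma \cite{Garsia}, which bounds the size of the expected future sum. We bound only its oscillation. The case $\tau=0$ is the familiar comparison with a Poisson variable.

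\begin{lemma}\label{lem:cx}
Let $Y_1,\dots,Y_t\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$ with $\mathcal F_0$ trivial. Suppose that each $R_j=\E[\sum_{i>j}Y_i\mid\mathcal F_j]$ lies almost surely in a deterministic interval of length $\tau=\theta/(1-\theta)$. Then $\sum_iY_i\cx Z_{\theta,R_0}$.
\end{lemma}

\begin{proof}
Let $F$ be convex. We may assume that $F$ is Lipschitz, since replacing it outside $[0,t]$ by supporting lines at $0$ and $t$ only lowers it. For a convex Lipschitz function $H$ define
\[
H_s(x)=\E H(x+Z_{\theta,s}),\qquad L[H](x,w)=H(x)+(1-\theta)\,w\,\bigl(\E H(x+G)-H(x)\bigr).
\]
Thus $L[H]$ is affine in $w$. For $0\le w\le1+\tau$, it is the expected value of $H$ after a jump $G$ is added to $x$ with probability $(1-\theta)w$. We show that for $w\in[0,\tau]$, $y\in[0,1]$ and $s\ge0$,
\begin{align}
L[H](x+y,w)&\le L[H](x,y+w),\label{eq:L1}\\
L[H](x,w+s)&\le L[H_s](x,w).\label{eq:L2}
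\end{align}

In \eqref{eq:L1}, the left side minus the right side is convex in $y$ and affine in $w$. So it suffices to check $y\in\{0,1\}$ and $w\in\{0,\tau\}$. For $y=0$ there is equality. For $(y,w)=(1,0)$ we need $H(x+1)\le\theta H(x)+(1-\theta)\E H(x+G)$. This is Jensen's inequality, because $(1-\theta)\E G=1$. For $(y,w)=(1,\tau)$ the two sides are $(1-\theta)H(x+1)+\theta\,\E H(x+1+G)$ and $\E H(x+G)$. They are equal because $G$ is memoryless.

For \eqref{eq:L2}, let $h(k)=\E H(x+G_1+\dots+G_k)$. This sequence is convex, since $H$ is convex and $G\ge0$. Hence $h(k)\ge h(0)+k(h(1)-h(0))$ for all integers $k\ge0$. The right side of \eqref{eq:L2} is $\E h(B+\Pi)$, where $B$ is Bernoulli with mean $(1-\theta)w$ and $\Pi$ is an independent Poisson variable with mean $(1-\theta)s$. It is therefore at least $h(0)+(1-\theta)(w+s)(h(1)-h(0))$, which is the left side.

Now let $b_j$ be the essential infimum of $R_j$. Put $D_j=R_j-b_j\in[0,\tau]$ and $S_j=Y_1+\dots+Y_j$. The identity $R_{j-1}=\E[Y_j+R_j\mid\mathcal F_{j-1}]$ shows that $b_{j-1}\ge b_j$ and that
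\[
\E[Y_j+D_j\mid\mathcal F_{j-1}]=D_{j-1}+b_{j-1}-b_j .
\]
Define $U_j=L[F_{b_j}](S_j,D_j)$. We apply \eqref{eq:L1}, then the fact that $L$ is affine in $w$, and then \eqref{eq:L2}:
\[
\E[U_j\mid\mathcal F_{j-1}]\le\E\bigl[L[F_{b_j}](S_{j-1},Y_j+D_j)\mid\mathcal F_{j-1}\bigr]
=L[F_{b_j}](S_{j-1},D_{j-1}+b_{j-1}-b_j)\le U_{j-1}.
\]
Since $U_t=F(S_t)$ and $U_0=\E F(Z_{\theta,R_0})$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cx}]
For $j\ge1$, $R_j$ is the function $\sum_{k=1}^{t-j}N^kf_{j+k}$ evaluated at $V_j$. By \eqref{eq:tv}, this function has oscillation at most $\sum_{k\ge1}\theta^k=\tau$. Apply Lemma~\ref{lem:cx}.
\end{proof}

The passage from convex order to tails through log-concavity is due to Pinelis \cite{Pinelis} and Bentkus \cite{Bentkus}. We give the argument in full because the tail of $Z_{\theta,s}$ need not be log-concave at $1$.

\begin{proof}[Proof of Claim~\ref{cl:tail}]
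Let $B_k$ be binomial with parameters $k$ and $1-\theta$. If $(g(i))_{i\ge0}$ is positive and log-concave, then so is $(\E g(B_k))_{k\ge0}$. Indeed,
\[
\frac{\E g(B_{k+1})}{\E g(B_k)}=\theta+(1-\theta)\sum_i\kappa_k(i)\frac{g(i+1)}{g(i)},\qquad\text{where }\kappa_k(i)=\frac{g(i)\Pr[B_k=i]}{\E g(B_k)} .
\]
The laws $\kappa_k$ increase with $k$ in likelihood ratio order, and $g(i+1)/g(i)$ is nonincreasing. So the displayed ratio is nonincreasing in $k$.

View $Z$ as the time of the $\Pi$-th success in independent trials with success probability $1-\theta$. Then $\Pr[Z\le k]=\Pr[\Pi\le B_k]$, with $\Pi$ and $B_k$ independent. Both tails of a Poisson law are log-concave. Hence $(\Pr[Z\le k])_{k\ge0}$ and $(q_k)_{k\ge1}$ are log-concave, where $q_k=\Pr[Z\ge k]$.

The upper tail bound is trivial for $k=0$. Fix $k\ge1$ and let $y=1-q_{k+1}/q_k>0$. Suppose first that $q_1^2\ge q_2$, so that $(q_j)$ is log-concave on all of $\mathbb Z$. Then $q_j\le q_k(1-y)^{j-k}$ for all $j$. For every integer $h\ge1$,
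\begin{equation}\label{eq:hinge}
\Pr[Y\ge k]\le\frac{\E(Z-k+h)_+}{h}=\frac1h\sum_{j>k-h}q_j\le\frac{q_k}{hy(1-y)^{h-1}} .
\end{equation}
Take $h=\lfloor1/y\rfloor$, so that $\frac1{h+1}<y\le\frac1h$. The last denominator increases in $y$ on $[0,1/h]$, so it is at least $(h/(h+1))^h\ge1/e$. The same argument applied to $-Y$ and $-Z$ proves the lower tail bound in all cases.

Suppose now that $q_1^2<q_2$. With $\beta=(1-\theta)s$ we have $q_1=1-e^{-\beta}$ and $q_2=q_1-(1-\theta)\beta e^{-\beta}$. The assumption therefore reads $(1-\theta)\beta<1-e^{-\beta}$. It excludes $(1-\theta)^2s\ge1$, so $\theta\le1/e$. Since $(1-e^{-\beta})/\beta$ is decreasing, it then forces $\beta<1$. Consequently
\[
y\ge1-\frac{q_2}{q_1}=\frac{(1-\theta)\beta}{e^\beta-1}\ge\frac{1-1/e}{e-1}=\frac1e .
\]
Now apply \eqref{eq:hinge} with $h=1$, which involves only the $q_j$ with $j\ge k$.
\end{proof}

\subsection{Estimating the Moment Generating Function}\label{sec:mgf}

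Under the hypothesis of Claim~\ref{cl:mgf}, the previous subsection gives the parameter $2\eps$. To reach $\heps$ we use the nonnegativity of the weights: the expected weight of a later step can fall below its mean $\mu_i$ by at most $\mu_i$. The errors that this leaves are of second order, and the concavity of the logarithm pays for them.

\myparab{Tracing the tilted distribution} Like \cite{Healy,CLLM}, we follow the vector obtained by alternately reweighting and taking a step. We normalize it at each step and measure its changes in total variation. Set $f_i=0$ for $i>t$, and recall that $a=e^r-1>-1$. Let $\nu_1=\varphi$ and
\[
p_i=\nu_i(f_i),\qquad \gamma_i(v)=\frac{a\,(f_i(v)-p_i)}{1+ap_i}\,\nu_i(v),\qquad \nu_{i+1}=(\nu_i+\gamma_i)N .
\]
Thus $\nu_i+\gamma_i$ is the distribution proportional to $(1+af_i)\nu_i$. Since $e^{rf_i}\le1+af_i$,
\begin{equation}\label{eq:prod}
\E e^{rX}\le\E\prod_i(1+af_i(V_i))=\prod_i(1+ap_i).
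\end{equation}
Each $\gamma_i$ has mass zero, and $(f_i-p_i)_+\le(1-p_i)f_i$. This gives the first relation below, and the second follows by induction:
\begin{equation}\label{eq:gamma}
\|\gamma_i\|\le\frac{|a|\,p_i(1-p_i)}{1+ap_i},\qquad \nu_j-\varphi N^{j-1}=\sum_{i<j}\gamma_iN^{j-i}.
\end{equation}
Let $u_i=\sum_{k\ge1}(N^kf_{i+k}-\mu_{i+k})$ be the centered expected future weight, so that $\pi(u_i)=0$. Applying the second relation to $f_j$ and summing over $j$ gives
\begin{equation}\label{eq:key}
\sum_ip_i-\E X=\sum_i\gamma_i(u_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(4)]
Apply this construction to each of the $T$ sub-walks. Here $\osc u_i\le\tau$, so $a\gamma_i(u_i)\le\tau a^2p_i(1-p_i)/(1+ap_i)$. The function $p(1-p)/(1+ap)$ is concave on $[0,1]$, as its second derivative is $-2(1+a)/(1+ap)^3$. Let $\bar p$ be the average of all $t$ numbers $p_i$ from all the sub-walks. Adding the identities \eqref{eq:key} gives
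\[
a(\bar p-\mu)\le\tau a^2\,\frac{\bar p(1-\bar p)}{1+a\bar p}.
\]
In terms of $y=1+a\bar p$, this says $(y-1)(y-\theta e^r)\le(1-\theta)\mu ay$. Hence $y\le\rho(r)$. By \eqref{eq:holder}, \eqref{eq:prod} and the concavity of the logarithm, $\log\E e^{rX/T}\le(t/T)\log y$.
\end{proof}

\myparab{The effect of one reweighting} From now on assume the hypothesis of Claim~\ref{cl:mgf}, with $\varphi=\pi$. Put
\[
\sigma=\frac{\eps}{1-2\eps}\le\frac16,\qquad K=\Bigl\lfloor\frac1{4\eps}\Bigr\rfloor-2\ge0,\qquad W=\frac{K\eps}{1-\eps},\qquad \tau=\frac{\heps}{1-\heps}=\frac{(1+\eta)\eps}{1-\eps}.
\]
We have $\eta=\sigma(2\eps)^K\le\sigma$ and $\frac{\eps}{1-\eps}=\frac{\sigma}{1+\sigma}$. Also $W\le\frac{1/4-2\eps}{1-\eps}=\frac14-\frac74\cdot\frac{\eps}{1-\eps}$. Therefore
\begin{equation}\label{eq:const}
\frac67\sigma\le\frac{\sigma}{1+\sigma}\le\tau\le\sigma,\qquad W\le\frac14-\frac32\sigma,\qquad W+2\sigma\le\frac13 .
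\end{equation}

\begin{lemma}\label{lem:u}
For every $i$ we have $|u_i|\le\sigma$. There are numbers $w_k\ge0$ with $\sum_{k\ge1}w_k=W$ such that $\max u_i\le\tau+\sum_{k\ge1}w_k\mu_{i+k}$ for every $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:tv}, $|Ng-\pi(g)|\le\eps\osc g$ and $\osc(Ng)\le2\eps\osc g$. Hence the $k$-th term of $u_i$ is at most $\eps(2\eps)^{k-1}$ in absolute value, and $|u_i|\le\sigma$. That term is also at least $-\mu_{i+k}$. Using the latter bound for $k\le K$ gives
\[
-\min u_i\le\eta+\sum_{k=1}^K\mu_{i+k}.
\]
Next, $u_i=Ng-\pi(g)$ for $g=f_{i+1}+u_{i+1}$. So $\max u_i\le\eps(1+\max u_{i+1}-\min u_{i+1})$. Iterating, we obtain
\[
\max u_i\le\sum_{j\ge1}\eps^j\Bigl(1+\eta+\sum_{k=1}^K\mu_{i+j+k}\Bigr),
\]
which has the stated form.
\end{proof}

Let $\Delta_i=\|\nu_i-\pi\|$, and define the error terms
\[
\xi_i=2\sigma\Delta_i+\sum_{k\ge1}w_k\mu_{i+k}.
\]
Since $\pi(u_i)=0$, we have $|\nu_i(u_i)|\le2\sigma\Delta_i$. Lemma~\ref{lem:u} then gives
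\begin{equation}\label{eq:cov}
\gamma_i(u_i)=\frac{a\,c_i}{1+ap_i},\qquad\text{where }c_i=\nu_i(f_iu_i)-p_i\nu_i(u_i)\le p_i(\tau+\xi_i).
\end{equation}

\begin{lemma}\label{lem:err}
Let $z_i=\phi(p_i)$, where $\phi$ is nondecreasing and $\phi(0)=0$. If $\|\gamma_i\|\le z_i$ for all $i$, then
\[
\sum_iz_i\xi_i\le W\sum_iz_ip_i+\frac23\sigma\sum_iz_i^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tv} and \eqref{eq:gamma}, $\Delta_j\le\sum_{i<j}(2\eps)^{j-i}z_i$. Since $\sum_{l\ge1}(2\eps)^l=2\sigma$, the Cauchy--Schwarz inequality gives $\sum_iz_i\Delta_{i+k}\le2\sigma\sum_iz_i^2$ for every $k\ge0$. The sequences $(z_i)$ and $(p_i)$ are finitely supported and similarly ordered. By the rearrangement inequality, $\sum_iz_ip_{i+k}\le\sum_iz_ip_i$. Using $\mu_j\le p_j+\Delta_j$, we conclude that
\[
\sum_iz_i\xi_i\le W\sum_iz_ip_i+2\sigma(W+2\sigma)\sum_iz_i^2 .
\]
Now apply \eqref{eq:const}.
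\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mgf}]
\emph{Stationary start.} The case $r=0$ is trivial, and the case $r<0$ is in Appendix~\ref{app:lower}. Let $0<a<1/\tau$. By \eqref{eq:prod}, it suffices to prove $(1/a-\tau)\sum_i\log(1+ap_i)\le m$. Put $x_i=ap_i$ and $z_i=x_i/(1+x_i)$. By \eqref{eq:key}, the goal is equivalent to
\begin{equation}\label{eq:goal}
\sum_i\gamma_i(u_i)\le\sum_i\Bigl(\frac{x_i-\log(1+x_i)}{a}+\tau\log(1+x_i)\Bigr).
\end{equation}
We have $x_i-\log(1+x_i)=\int_0^{x_i}\frac{y\,dy}{1+y}\ge x_iz_i/2$ and $\log(1+x_i)=-\log(1-z_i)\ge z_i+z_i^2/2$. So the right side of \eqref{eq:goal} is at least
\[
\sum_i\Bigl(\tau z_i+\frac12z_ip_i+\frac\tau2z_i^2\Bigr).
\]
By \eqref{eq:gamma}, Lemma~\ref{lem:err} applies to these $z_i$. Together with \eqref{eq:cov}, it bounds the left side of \eqref{eq:goal} by
\[
\sum_iz_i(\tau+\xi_i)\le\sum_i\Bigl(\tau z_i+Wz_ip_i+\frac23\sigma z_i^2\Bigr).
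\]
Since $W\le1/2$ and $p_i\ge z_i/a\ge\tau z_i$, it remains to check that $(1-W)\tau\ge\frac23\sigma$. By \eqref{eq:const},
\[
(1-W)\tau\ge\Bigl(\frac34+\frac32\sigma\Bigr)\frac{\sigma}{1+\sigma}\ge\frac34\sigma .
\]

\emph{Arbitrary start.} Let $h_j(v)$ be the expectation of $\exp(r\sum_{i\ge j}f_i(V_i))$ for a walk with $V_j=v$. Then $h_j=e^{rf_j}Nh_{j+1}$, and $h_j=1$ for $j>t$. Put $A=\max\{1,e^r\}$, so that $A\eps<1$. As $h_{j+1}\ge0$, we have $\max h_j\le A(\pi(h_{j+1})+\eps\max h_{j+1})$. Iterating gives
\[
\E e^{rX}\le\max h_1\le\sum_{k\ge1}A^k\eps^{k-1}\pi(h_{k+1}).
\]
By the stationary case, $\pi(h_{k+1})\le\exp(\psi_\heps(r)\sum_{i>k}\mu_i)$. For $r\ge0$ this is at most $e^{m\psi_\heps(r)}$, and summing the series gives the factor $e^r/(1-\eps e^r)$. For $r<0$ we have $-1<\psi_\heps(r)<0$, so $\pi(h_{k+1})\le e^ke^{m\psi_\heps(r)}$. Summing gives the factor $e/(1-e\eps)<5$.
\end{proof}

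\subsection{Continuous Time Chains}

For a chain with generator $\Lambda$, define $d(y)$, $\bar d(y)$ and $T(\eps)$ from the matrices $e^{y\Lambda}$, with $y>0$ real. The following extension is proved in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
Let $(V_y)_{y\ge0}$ be an ergodic continuous time chain on $[n]$, $n\ge2$, with any initial distribution. Let $f_y:[n]\to[0,1]$ be measurable in $y$. Put $X=\int_0^tf_y(V_y)\,dy$ and $m=\int_0^t\pi(f_y)\,dy$. Then Theorem~\ref{thm:main} and Theorem~\ref{thm:pair}(1) hold for $X$, with the same constants.
\end{theorem}

\appendix

\section{Construction of the Extremal Chains}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(1)]
The chain is a countdown that is rarely restarted. For $T=1$ it is a two-state chain, as in the sharpness example of \cite{RR}. On $\{0,1,\dots,T\}$, let $Q$ fix the state $0$ and move each $v\ge2$ to $v-1$. From state $1$, let $Q$ move to $T$ with probability $\theta$ and to $0$ otherwise. A step of $M$ is a \emph{restart} at $T$ with probability $p\in(0,1)$, and a step of $Q$ otherwise. This chain is ergodic. Let $f(v)=1$ for $v\ge1$, let $f(0)=0$, and put $\mu=\pi(f)$.

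Given that a restart occurs within $T$ steps, the law of the state after $T$ steps does not depend on the initial state. Also $Q^T(v,0)\ge1-\theta$ for every $v$. So the rows of $M^T$ have a common part of mass at least $1-\theta$, and $\bar d(T)\le\theta$. A walk from $T$ cannot reach $0$ in $T-1$ steps, so $d(T-1)\ge1-\mu$. This exceeds $\theta$ once $\mu$ is small.

A stay at $0$ has mean length $1/p$. As $p\to0$, the length of an excursion from $0$ converges in law and in mean to $TG$. Hence $\mu\sim pT/(1-\theta)$, and $\mu$ is continuous in $p$. For each large multiple $t$ of $T$ we can therefore choose $p$ with $\mu t=sT$ and $pt\to(1-\theta)s$.

The number of restarts during the stationary walk then converges in law to a Poisson variable with mean $(1-\theta)s$. The restart times are uniformly spread over $[t]$, and the $Q$-excursions that they begin have independent lengths distributed as $TG$. So with probability tending to $1$, the walk starts at $0$ and every excursion ends before the next restart and before time $t$. Hence $X$ converges in law to $TZ_{\theta,s}$. Both variables are integer valued, so the convergence holds in total variation.
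\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(2)]
The chain is a ladder on which the weighted state takes many steps to reach. Let $L=\lceil1/\eps\rceil+1$ and $\mu=\eps^L$. On $\{0,\dots,L\}$ put $\pi(j)=(1-\eps)\eps^j$ for $j<L$, and $\pi(L)=\mu$. From $j<L$ the chain moves to $j+1$ with probability $q_j$ and to $0$ otherwise, where
\[
q_j=(1-\mu)\eps\quad(j\le L-2),\qquad q_{L-1}=\frac{\eps(1-\eps-\mu)}{1-\eps}.
\]
The row $M(L,\cdot)$ is obtained from $\pi$ by moving mass $\eps$ from state $0$ to state $L$.

The distribution $\pi$ is stationary, because $\pi(j-1)q_{j-1}+\mu\pi(j)=\pi(j)$ for $1\le j<L$ and $\pi(L-1)q_{L-1}+\mu(\mu+\eps)=\mu$. The chain is ergodic. Every row with $j<L$ shares mass $1-\eps$ with $\pi$ at state $0$, and row $L$ is at distance $\eps$ from $\pi$. Thus $d(1)\le\eps$.

Let $f$ be the indicator of $L$ and let $u=\sum_{k\ge1}(M^kf-\mu)$. Put $g=u-u(0)$ and $\ell=\pi(g)=-u(0)$. Then $g=M(f+g)-\mu$. For $j\le L-2$ this reads $g(j)=q_jg(j+1)-\mu$, so $g(j)\ge\mu\eps^{-j}$ for $1\le j<L$. At state $L$ it gives $g(L)=(\eps+\ell)/(1-\eps)$. Therefore
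\[
\ell\ge(L-1)(1-\eps)\mu+\mu\,\frac{\eps+\ell}{1-\eps}.
\]
Since $\mu<1-\eps$, this implies $\ell>0$, and then $\ell\ge(L-1)(1-\eps)\mu$. It follows that
\[
u(L)=g(L)-\ell=\frac{\eps(1+\ell)}{1-\eps}\ge\frac{\eps}{1-\eps}+\mu .
\]
By the central limit theorem for finite chains, $(X-\mu t)/\sqrt t$ is asymptotically normal with variance
\[
\mathsf v=\mu(1-\mu)+2\mu\,u(L)\ge\mu\Bigl(\frac{1+\eps}{1-\eps}+\mu\Bigr)\ge\mu\,\frac{1+\eps}{1-\eps}\Bigl(1+\frac\mu2\Bigr).
\]
In the assumed tail bound take $\delta=y/(\mu\sqrt t)$ and let $t\to\infty$. By Lemma~\ref{lem:rate},
\[
\Pr[\mathcal N(0,\mathsf v)\ge y]\le C\exp\Bigl(-\frac{1-\eps}{1+\eps}\cdot\frac{y^2}{2\mu(1+\eta')}\Bigr)\qquad\text{for all }y>0 .
\]
Letting $y\to\infty$ gives $\eta'\ge\mu/2$.
\end{proof}

The ladder is defined for every $L\ge2$. For fixed $\eps$ and $L\to\infty$,
\[
\pi\bigl((Mf)^2\bigr)=\pi(L-1)q_{L-1}^2+\mu(\mu+\eps)^2=(\eps+o(1))\mu .
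\]
Hence $\lambda(M)^2\ge\mathrm{Var}_\pi(Mf)/\mathrm{Var}_\pi(f)=\eps+o(1)$, as used in the comparison with spectral bounds.

\section{The Lower Tail}\label{app:lower}

We prove Claim~\ref{cl:mgf} for $\varphi=\pi$ and $r<0$, in the notation of Section~\ref{sec:mgf}. Put $b=-a\in(0,1)$ and $z_i=bp_i$. By \eqref{eq:gamma}, $\|\gamma_i\|\le z_i$, because $1-p_i\le1-bp_i$.

By \eqref{eq:prod}, it suffices to prove $m\le-(1/b+\tau)\sum_i\log(1-z_i)$. We have $-\log(1-z)\ge z+z^2/2+z^3/3$ and $b<1$. In view of \eqref{eq:key}, it is therefore enough to show that
\begin{equation}\label{eq:goal2}
-\sum_i\gamma_i(u_i)\le\sum_i\Bigl(\tau z_i+\frac12z_ip_i+\frac\tau2z_i^2+\frac13z_i^3\Bigr).
\end{equation}

We first check that, for every $i$,
\begin{equation}\label{eq:step}
-\gamma_i(u_i)\le\tau z_i+2\tau z_i^2+\frac13z_i^3+2z_i\xi_i .
\end{equation}
If $z_i\le1/2$, then \eqref{eq:cov} gives $-\gamma_i(u_i)\le\frac{z_i}{1-z_i}(\tau+\xi_i)$, and $\frac{z_i}{1-z_i}\le z_i+2z_i^2\le2z_i$. If $z_i>1/2$, we use $-\gamma_i(u_i)\le\|\gamma_i\|\osc u_i\le2\sigma z_i$ instead. In this case the right side of \eqref{eq:step} is at least $(2\tau+\frac1{12})z_i$, and $2\sigma-2\tau\le\frac27\sigma<\frac1{12}$ by \eqref{eq:const}.

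Summing \eqref{eq:step} and applying Lemma~\ref{lem:err} gives
\[
-\sum_i\gamma_i(u_i)\le\sum_i\Bigl(\tau z_i+2Wz_ip_i+\Bigl(2\tau+\frac43\sigma\Bigr)z_i^2+\frac13z_i^3\Bigr).
\]
So \eqref{eq:goal2} holds provided that $(\frac32\tau+\frac43\sigma)z_i^2\le(\frac12-2W)z_ip_i$ for each $i$. This is true because $z_i\le p_i$ and, by \eqref{eq:const},
\[
\frac32\tau+\frac43\sigma\le3\sigma\le\frac12-2W .
\]
This completes the proof. \qed

\section{Proof for Continuous Time}\label{app:cont}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Set $f_y=0$ for $y>t$. For real $c\in[0,T)$, let $X^{(c)}=\sum_{j\ge0}f_{c+jT}(V_{c+jT})$. This is the total weight of a discrete walk with transition matrix $N=e^{T\Lambda}$, and that walk is stationary if $(V_y)$ is. We have $X=\int_0^TX^{(c)}\,dc$.

Put $\kappa(c)=\log\E e^{rX^{(c)}}$. By Jensen's inequality,
\[
\E\exp\Bigl(\frac1T\int_0^T\bigl(rX^{(c)}-\kappa(c)\bigr)\,dc\Bigr)\le\frac1T\int_0^T\E e^{rX^{(c)}-\kappa(c)}\,dc=1 .
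\]
Thus $\log\E e^{rX/T}\le\frac1T\int_0^T\kappa(c)\,dc$, which takes the place of \eqref{eq:holder}. Bound $\kappa(c)$ by Claim~\ref{cl:mgf} or by Claim~\ref{cl:cx}, and integrate over $c$. This gives the same bounds on $\E e^{rX/T}$ as in discrete time, and the tail bounds follow from them as before.
\end{proof}

\end{document}
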